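# Two Is a Crowd: On the Complexity of Teaching Learners That Disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case number of examples needed to teach a class of empirical risk minimizers with one shared training set. Each learner has its own hypothesis space and must come within $\epsilon$ of its own best hypothesis. The answer depends on two measures of diversity. The spread $\Delta$ measures how often two best hypotheses disagree, and the conflict $\kappa$ measures the extent to which each is right where the other is wrong. With $2^d$ hypotheses in total and $d$ at least a constant times $\log(1/\epsilon)$, the worst-case class teaching dimension is $\Theta\big(d\sqrt{(\kappa+\epsilon)(\Delta+\epsilon)}/\epsilon^2\big)$. Thus learners that agree cost $d/\epsilon$, learners ranked by ability cost $d/\epsilon^{3/2}$, and just two conflicting learners cost $d/\epsilon^2$, as much as random sampling. Almost the same collapse occurs for two linear classifiers, each of which can be taught exactly with $2d+\log_2(1/\epsilon)$ examples. Finally, we characterize the optimal partition of equally able learners into sections, and show that splitting a ranked class can increase the total effort.

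---

Machine teaching asks how small a training set can be when a knowledgeable teacher chooses it [Goldman and Kearns, 1995; Zhu *et al.*, 2018]. For one learner the teacher's advantage is large and general. An empirical risk minimizer (ERM) with VC dimension $d$ may need order $d/\epsilon^2$ independent (*i.i.d.*) examples to reach excess error $\epsilon$. A teacher needs only $\tilde O(d/\epsilon)$ [Hanneke *et al.*, 2025].

Zhu, Liu and Lopes [2017] asked what happens when different learners must share a training set. They defined the class and partition teaching dimensions, and computed them for one-dimensional Gaussian and ridge learners that differ in one hyperparameter. Later work treats iterative learners [Yeo *et al.*, 2019; Zhang *et al.*, 2023] and families of consistent linear learners [Bharti *et al.*, 2024]. Another line studies a single *unknown* learner [Dasgupta *et al.*, 2019; Cicalese *et al.*, 2020], for which a teacher without feedback may do no better than random sampling. To our knowledge, no tight bound relates the cost of a shared training set to diversity for general hypothesis spaces.

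We prove such a bound. The worst-case class teaching dimension is

$$\Theta\!\left(\frac{d}{\epsilon^2}\sqrt{(\kappa+\epsilon)(\Delta+\epsilon)}\right),\tag{1}$$

where the spread $\Delta$ and conflict $\kappa$ are defined in Section 1. The formula has three extremes.

| The learners' best hypotheses | Diversity | Worst-case cost |
|---|---|---|
| coincide | $\Delta=0$ | $d/\epsilon$ |
| have nested error sets | $\kappa=0,\ \Delta=\Theta(1)$ | $d/\epsilon^{3/2}$ |
| have complementary strengths | $\kappa=\Theta(1)$ | $d/\epsilon^2$ |

The upper bound uses only genuine examples. The lower bound holds against a teacher who knows every learner and may falsify labels. The last row needs only two learners, so *a second learner can erase the entire advantage of teaching over learning*. We then exhibit this collapse for linear classifiers, and study when dividing a class into sections helps.

## 1 Limitation of Teaching One Student at a Time

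Following Zhu *et al.* [2017], we call learners *students* and a training set a *lecture*. Let $P$ be a distribution on items $(x,y)\in\mathbb X\times\{-1,1\}$, and let $\mathrm{err}(h)=P(h(x)\ne y)$. A lecture $D$ is a finite multiset of items.

A class $\mathbb A$ has $m$ students. Student $j$ has a hypothesis space $H_j$ and returns the set $\mathrm{ERM}_j(D)$ of its hypotheses with the fewest mistakes on $D$. We assume that $H_j$ has a minimizer of $\mathrm{err}$, and fix one, $g_j$. Throughout, $0<\epsilon\le 1/16$, $d$ is a positive integer, and asymptotic notation hides absolute constants.

**Definition 1 (Class and Partition Teaching Dimension)** *A lecture $D$ teaches student $j$ if $\mathrm{err}(h)\le\mathrm{err}(g_j)+\epsilon$ for all $h\in\mathrm{ERM}_j(D)$. The class teaching dimension $TD_\epsilon(\mathbb A)$ is the least size of a lecture that teaches every student. The partition teaching dimension is $\min_\pi\sum_{\mathbb S\in\pi}TD_\epsilon(\mathbb S)$, over partitions $\pi$ of $\mathbb A$ into sections.*

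These are the definitions of Zhu *et al.* [2017], except that each student is compared with its own best hypothesis. As in classic teaching, the teacher cannot rely on favorable tie-breaking. We say that $D$ teaches student $j$ *exactly* if $\mathrm{ERM}_j(D)=\{g_j\}$.

The *correct set* of student $j$ is $C_j=\{(x,y):g_j(x)=y\}$, and its *ability* is $P(C_j)$. The *flip set* $R$ of $h\in H_j$ consists of the items on which $h$ and $g_j$ differ. The excess error of $h$ is

$$\mathrm{err}(h)-\mathrm{err}(g_j)=P(R\cap C_j)-P(R\setminus C_j).\tag{2}$$

We call $h$ *bad* if this exceeds $\epsilon$.

To teach one student, it suffices to choose items from $C_j$ that hit every bad flip set. This is the $\epsilon$-net argument behind the $1/\epsilon$ rate. It breaks down for two students, since an item in $C_1\setminus C_2$ supports $g_1$ and counts against $g_2$. We measure this tension in two ways.

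**Definition 2 (Spread and Conflict)**

$$\Delta(\mathbb A)=\max_{j,k}P(C_j\triangle C_k),\qquad \kappa(\mathbb A)=\max_{j,k}\min\{P(C_j\setminus C_k),\,P(C_k\setminus C_j)\}.$$

Always $2\kappa\le\Delta$, with equality when all abilities are equal. If the correct sets are nested, then $\kappa=0$.

## 2 Teaching an Arbitrary Class

Write $a=\sqrt{(\kappa+\epsilon)(\Delta+\epsilon)}$, so that $\kappa+\epsilon\le a\le\Delta+\epsilon$. The teacher picks one representative from each ability level and slightly favors the items that representatives get right. This creates a low-noise condition, in the spirit of [Tsybakov, 2004], for all students at once.

**Lemma 1** *There is a distribution $Q$, with density between $5/6$ and $6/5$ relative to $P$, such that the flip set $R$ of every bad hypothesis of every student $j$ satisfies*

$$\sqrt{Q(R\cap C_j)}-\sqrt{Q(R\setminus C_j)}\ \ge\ \gamma:=\frac{\epsilon}{\sqrt{30a}}.$$

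**Proof:** Abilities differ by at most $\Delta$. Cover them by $K=\lfloor\Delta/a\rfloor+1$ half-open intervals of length $a$, and choose one representative from each occupied interval. Since $K\le2(\Delta+\epsilon)/a$, we have $K(\kappa+\epsilon)\le2a$. Put

$$\lambda=\frac{\epsilon}{10a},\qquad f=1+\lambda\sum_{r}1_{C_r},\qquad dQ=\frac{f}{Z}\,dP,$$

where $r$ ranges over representatives and $Z$ normalizes. As $\lambda K\le1/5$, both $f$ and $Z$ lie in $[1,6/5]$.

Let $\alpha=P(R\cap C_j)$ and $\beta=P(R\setminus C_j)$, so $\alpha-\beta>\epsilon$. Define

$$c_r=P(R\cap C_j\cap C_r)-P((R\setminus C_j)\cap C_r).$$

Dropping the first term gives $c_r\ge-P(C_r\setminus C_j)$. We also have $c_r\ge\alpha-P(C_j\setminus C_r)-\beta\ge-P(C_j\setminus C_r)$. Hence $c_r\ge-\kappa$ for every representative.

For the representative in the interval of student $j$, we have $P(C_j\triangle C_r)\le2\kappa+a\le3a$. Therefore $c_r\ge\alpha-P(C_j\triangle C_r)\ge\alpha-3a$.

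With $u=Q(R\cap C_j)$ and $v=Q(R\setminus C_j)$, these bounds give

$$Z(u-v)=\alpha-\beta+\lambda\sum_rc_r\ \ge\ \epsilon+\lambda(\alpha-5a)=\frac\epsilon2+\lambda\alpha\ \ge\ \sqrt{2\epsilon\lambda\alpha}.$$

Since $v<u\le6\alpha/(5Z)$,

$$(\sqrt u-\sqrt v)^2\ge\frac{(u-v)^2}{4u}\ge\frac{5\epsilon\lambda}{12Z}\ge\frac{\epsilon\lambda}3=\gamma^2.\qquad■$$

**Theorem 1** *If $M=\sum_j|H_j|$ is finite, then*

$$TD_\epsilon(\mathbb A)\le\left\lceil\frac{30\sqrt{(\kappa+\epsilon)(\Delta+\epsilon)}}{\epsilon^2}\,\ln(2M)\right\rceil.$$

*If every $H_j$ has VC dimension at most $d$, the bound holds with $\ln(2M)$ replaced by $O(d\log(1/\epsilon)+\log m)$.*

**Proof:** Draw $n$ independent items from $Q$. In the notation above, a fixed bad hypothesis makes no more mistakes than $g_j$ with probability at most

$$\inf_{t\ge0}(1-u-v+ue^{-t}+ve^t)^n=\big(1-(\sqrt u-\sqrt v)^2\big)^n\le e^{-n\gamma^2}.$$

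A union bound proves the first claim.

For the second we use the relative VC inequalities [Boucheron *et al.*, 2005, Theorem 5.1], under the usual measurability conditions. Consider a family of events with growth function $\Pi$, and let $\hat Q$ be the empirical distribution. With probability at least $1-8\Pi(2n)e^{-nt^2/4}$, every event $F$ in the family satisfies

$$Q(F)-\hat Q(F)\le t\sqrt{Q(F)},\qquad\hat Q(F)-Q(F)\le t\sqrt{\hat Q(F)}.$$

These imply $\big|\sqrt{Q(F)}-\sqrt{\hat Q(F)}\big|\le t$. Apply this with $t=\gamma/3$ to all sets $R\cap C_j$ and $R\setminus C_j$. Sauer's lemma gives $\Pi(2n)\le2m(2en/d)^d$, so the stated sample size makes the success probability at least $1/2$. By Lemma 1, every bad hypothesis then has $\hat Q(R\cap C_j)>\hat Q(R\setminus C_j)$ and loses to $g_j$. ■

This teacher needs the representatives' best hypotheses, but never inspects a hypothesis space. When all abilities are equal, any one student can represent the class.

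## 3 Classes That Are Hard to Teach

Our lower bounds use a *pool*: a finite set $\mathbb X$ whose points have positive masses and true labels. We identify each point with its correctly labeled item. Lectures may use either label.

Let $w(x)$ be the number of copies of $x$ in $D$ with the true label, minus the number with the false label. Put $w(A)=\sum_{x\in A}w(x)$, so $|D|\ge w(A)$. For a hypothesis $h$ with flip set $R$,

$$\text{mistakes}(h)-\text{mistakes}(g_j)=w(R\cap C_j)-w(R\setminus C_j).\tag{3}$$

The *emphasis* of the lecture on $A$ is $q(A)=w(A)/P(A)$, with $q(\emptyset)=0$. A pool is *fine* if it has at most $2^{d/20}$ points, each of mass at most $\epsilon^3/(4d)$.

**Definition 3 (Test)** *A test for student $j$ is a tuple $(j,A,B,b)$ with $A\subseteq C_j$, $B\cap C_j=\emptyset$, $b+2\epsilon\le P(A)/2$ and $0\le b\le P(B)/2$. A lecture passes it if*

$$(b+2\epsilon)\,q(A)-b\,q(B)>\sqrt{d\,(b+2\epsilon)\,|q(A)|/20}.\tag{4}$$

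The next lemma builds students who enforce a given list of tests. It uses random sets to defeat all short lectures, as in lower bounds for sparse approximation [Althöfer, 1994; Klein and Young, 2015].

**Lemma 2** *Fix a fine pool, at most $2^{d/4}$ subsets $C_j$, and at most $2^{d/4}$ tests. There are students with correct sets $C_j$ and $\sum_j|H_j|\le2^d$ with the following property. Any lecture of size at most $d/\epsilon^2$ that teaches student $j$ passes every listed test for student $j$.*

**Proof:** Let $N=|\mathbb X|$. Fineness gives $4d/\epsilon^3\le N\le2^{d/20}$, and hence $d\ge280$.

For a test $(j,A,B,b)$, draw $R$ by including each point $x$ independently with probability $p_x$. Here $p_x=(b+2\epsilon)/P(A)$ on $A$, $p_x=b/P(B)$ on $B$, and $p_x=0$ elsewhere. All $p_x$ are at most $1/2$. Let $\sigma=1_A-1_B$. Expressions (2) and (3) become

$$E=\sum_{x\in R}\sigma(x)P(x),\qquad W=\sum_{x\in R}\sigma(x)w(x).$$

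Fix a lecture of size $n\le d/\epsilon^2$ that fails the test. Say that $R$ *defeats* it if $W\le0$ and $E>\epsilon$.

We first bound $\Pr(W\le0)$. The mean $\mu$ of $W$ is the left side of (4). Let $V=\sum_xp_x|w(x)|$. Then $V\ge\mu$ and $V\ge(b+2\epsilon)|q(A)|$, so failure of the test implies $\mu\le\sqrt{dV/20}$. Set $t=\mu/V$ if $\mu>0$, and $t=0$ otherwise. Thus $0\le t\le1$ and $t^2V\le d/20$.

Change the inclusion probabilities to

$$p'_x=p_x\big(1-t\,\mathrm{sign}(\sigma(x)w(x))\big)\in[0,1],$$

with $\mathrm{sign}(0)=0$. The new mean of $W$ is $\mu-tV\le0$. Since $W$ is an integer and $W\ge-n$, it follows that $\Pr'(W\le0)\ge1/(n+1)\ge1/N$. The likelihood ratio has second moment

$$\prod_{x:\,p_x>0}\left(1+\frac{(p'_x-p_x)^2}{p_x(1-p_x)}\right)\le\exp\Big(2t^2\sum_{x:\,w(x)\ne0}p_x\Big)\le e^{2t^2V}\le e^{d/10}.$$

Cauchy–Schwarz now gives $\Pr(W\le0)\ge N^{-2}e^{-d/10}\ge2^{-d/4}$.

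Next, $E$ has mean $2\epsilon$, and the points with $w(x)\ne0$ have total mass at most $\epsilon/4$. The contribution of the other points to $E$ is independent of $W$. It has mean at least $7\epsilon/4$ and variance at most $\epsilon^3/16$. By Chebyshev's inequality it exceeds $5\epsilon/4$ with probability at least $1/2$, in which case $E>\epsilon$. So $R$ defeats the lecture with probability at least $2^{-d/4-1}$.

Make $\lceil2^{d/2}\rceil$ independent draws for each test. A given failing lecture survives them all with probability at most $\exp(-2^{d/4-1})$. The number of pairs of a lecture and a test is at most $(2N+1)^N2^{d/4}\le\exp(3\cdot2^{d/10})$. Hence there is an outcome in which every failing lecture is defeated by a draw for the test it fails.

Let $g_j$ be correct exactly on $C_j$. Let $H_j$ consist of $g_j$ and the hypotheses whose flip sets were drawn for student $j$ and have $E>\epsilon$. There are at most $2^d$ hypotheses in total, and every member of $H_j$ except $g_j$ is bad. A defeated lecture does not make $g_j$ the unique minimizer, so it does not teach student $j$. ■

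All lower bounds derived from Lemma 2 are at most $d/\epsilon^2$, so we may ignore longer lectures. We need three consequences of (4).

**Lemma 3** *Let $b\ge2\epsilon$ and $T_b=db/(320\epsilon^2)$.*

1. *If $D$ passes $(j,A,\emptyset,0)$, then $q(A)>d/(40\epsilon)$.*
2. *If $D$ passes $(j,A,B,b)$, with $0<q(A)\le T_b$ and $q(B)>0$, then $\sqrt{q(A)}-\sqrt{q(B)}>\sqrt{d/(320b)}$.*
3. *If $D$ passes $(j,C_j,B,b)$, with $P(C_j)\ge1/2$ and $q(B)>0$, then $|D|\ge q(B)/4$.*

**Proof:** Part 1 rearranges (4). In part 2, $2\epsilon q(A)\le\sqrt{dbq(A)/80}$, which is at most half of the right side of (4). Thus $q(A)-q(B)>\sqrt{dq(A)/(80b)}$. Divide by $\sqrt{q(A)}+\sqrt{q(B)}\le2\sqrt{q(A)}$. In part 3, (4) gives $q(C_j)>q(B)/2$, and $|D|\ge P(C_j)q(C_j)$. ■

Part 2 says that a short lecture must emphasize what a student gets right over what it gets wrong. The two case studies show what this requirement costs.

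### 3.1 Case Study 1: Rival Students

Students with complementary strengths make opposite demands on the lecture.

**Proposition 1** *Fix a fine pool and any $m\le2^{d/10}$ subsets $C_j$ of mass at least $1/2$. There are students with these correct sets and $\sum_j|H_j|\le2^d$ such that every nonempty section $\mathbb S$ has*

$$TD_\epsilon(\mathbb S)=\Omega\big(d\,(\kappa(\mathbb S)+\epsilon)/\epsilon^2\big).$$

**Proof:** List the test $(j,C_j,\emptyset,0)$ for each $j$. For an ordered pair $(j,k)$, put $A=C_j\setminus C_k$, $B=C_k\setminus C_j$ and $b=\min\{P(A),P(B)\}/4$. If $b\ge2\epsilon$, also list

$$(j,A,\emptyset,0),\qquad(j,A,B,b),\qquad(j,C_j,B,b).$$

There are at most $3m^2\le2^{d/4}$ tests, so Lemma 2 applies.

Let $D$ teach $\mathbb S$. Lemma 3(1) gives $|D|\ge w(C_j)\ge d/(80\epsilon)$ for any $j\in\mathbb S$. This suffices if $\kappa(\mathbb S)<8\epsilon$.

Otherwise take a pair attaining $\kappa(\mathbb S)$, ordered so that $q(A)\le q(B)$. Both values are positive by Lemma 3(1). Lemma 3(2) then forces $q(A)>T_b$. By Lemma 3(3), $|D|\ge T_b/4=d\kappa(\mathbb S)/(5120\epsilon^2)$. ■

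### 3.2 Case Study 2: Ranked Students

Ranked students make compatible demands, but the demands accumulate.

A *ladder* is a sequence of students with $C_0\subset C_1\subset\dots\subset C_K$ and $P(C_0)\ge1/2$, together with a parameter $b\ge2\epsilon$. Each *band* $B_i=C_i\setminus C_{i-1}$ must have mass at least $4b$. The tests of the ladder are $(i,B_i,\emptyset,0)$ and $(0,C_0,B_i,b)$ for $1\le i\le K$, and $(i,B_i,B_{i+1},b)$ for $1\le i<K$.

**Lemma 4** *If $D$ passes the tests of a ladder, then all $q(B_i)$ are positive and $|D|\ge q(B_1)/4$. Moreover, either $|D|\ge T_b/4$ or*

$$\sqrt{q(B_1)}-\sqrt{q(B_K)}\ge(K-1)\sqrt{d/(320b)}.\tag{5}$$

**Proof:** Parts 1 and 3 of Lemma 3 give $0<q(B_i)\le4|D|$ for every $i$. If $|D|<T_b/4$, part 2 applies to each consecutive pair of bands. Summing gives (5). ■

Taking about $\epsilon^{-1/2}$ bands of mass about $\epsilon^{1/2}$ makes both alternatives cost order $d/\epsilon^{3/2}$.

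### 3.3 Combining the Case Studies

**Theorem 2** *There is an absolute constant $c_0$ with the following property. For all $0\le2\kappa\le\Delta\le1$ and $d\ge c_0\log(1/\epsilon)$, some class with conflict at most $\kappa$, spread at most $\Delta$ and $\sum_j|H_j|\le2^d$ has*

$$TD_\epsilon(\mathbb A)=\Omega\!\left(\frac d{\epsilon^2}\sqrt{(\kappa+\epsilon)(\Delta+\epsilon)}\right).$$

*When $\Delta=2\kappa$, two students suffice.*

**Proof:** Let $r=(\Delta+\epsilon)/(\kappa+\epsilon)$, so $a=(\kappa+\epsilon)\sqrt r$. The constructions below have $O(\epsilon^{-1/2})$ students, tests and regions. We cut the regions into $O(d/\epsilon^3)$ points of mass at most $\epsilon^3/(4d)$. For large enough $c_0$, the pool is fine and Lemma 2 applies.

If $r<144$, take two students who are wrong on disjoint sets of mass $\kappa$. Proposition 1 gives the claim, since $a\le12(\kappa+\epsilon)$.

Suppose $r\ge144$. Let $K=\lfloor\sqrt r/4\rfloor\ge3$. Then $K-1\ge\sqrt r/12$ and $Ka\le(\Delta+\epsilon)/4\le\Delta/2$. Take a ladder with $K$ bands of mass $a$, with $C_0$ the rest of the pool, and with $b=a/4\ge3\epsilon$. List its tests.

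If $\kappa\ge16\epsilon$, we add students who limit how fast the emphasis can fall. Split $B_K$ into $\lceil a/\kappa\rceil$ equal cells, whose mass lies in $[\kappa/2,\kappa]$. For each cell $F$, add a student $j_F$ with correct set $C_0\cup F$, and list the test $(j_F,F,B_1,\kappa/8)$. Every correct set contains $C_0$. Hence the spread is at most $Ka\le\Delta$, and the conflict is at most $\kappa$.

Let $D$ teach the class. If $\kappa\ge16\epsilon$, the added tests give $q(F)>\frac{\kappa}{\kappa+16\epsilon}q(B_1)$ for each cell. Averaging gives the same bound for $q(B_K)$. Since $\sqrt z\ge z$ on $[0,1]$,

$$\sqrt{q(B_1)}-\sqrt{q(B_K)}\le\frac{17\epsilon}{\kappa+\epsilon}\sqrt{q(B_1)}.\tag{6}$$

If $\kappa<16\epsilon$, then (6) holds because the coefficient on the right exceeds one.

By Lemma 4, either $|D|\ge T_b/4=\Omega(da/\epsilon^2)$, or (5) and (6) yield

$$\sqrt{4|D|}\ge\sqrt{q(B_1)}\ge\frac{\kappa+\epsilon}{17\epsilon}\cdot\frac{\sqrt r}{12}\sqrt{\frac d{80a}}=\frac1{204\epsilon}\sqrt{\frac{da}{80}}.\qquad■$$

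Theorems 1 and 2 prove (1). A space with at most $2^d$ hypotheses has VC dimension at most $d$. So for $m\le2^d$ students of VC dimension at most $d$, and the same range of $d$, the formula is tight up to a factor $\log(1/\epsilon)$.

## 4 Teaching Two Linear Classifiers

The students above have randomly constructed hypothesis spaces. We now show the collapse for ordinary linear classifiers that read different features of the same pool.

A *linear student* has a feature map $\phi_j:\mathbb X\to\mathbb R^d$. Its hypotheses are all functions $\mathrm{sign}(\theta\cdot\phi_j(x))$ whose decision boundary avoids the pool. We can no longer discard inconvenient hypotheses, as we did in Lemma 2. Instead, we force the lecture to be almost perfectly balanced on all halfspaces, and show that a sparse lecture cannot be.

Fix an even integer $L\ge2$ and an integer $2\le k\le L$. Put $\eta=2^{-L-4}$ and $N=\lceil c_1k/\eta^2\rceil$, where $c_1$ is a large absolute constant. The second part of the next lemma is a discrepancy bound of the type introduced by Alexander [1990].

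**Lemma 5** *There are unit vectors $v_1,\dots,v_N\in\mathbb R^k$ and signs $\sigma_1,\dots,\sigma_N$ such that:*

1. *$\big|\sum_{i:\,\xi\cdot v_i<t}\sigma_i\big|\le\eta N$ for all $\xi\in\mathbb R^k$ and $t\in\mathbb R$, and $\sum_i\sigma_i\le-\eta N/4$.*
2. *For standard Gaussian $\xi$ and every $\omega\in\mathbb R^N$,*
$$\mathbb E\Big(\sum_i\omega_i\,\mathrm{sign}(\xi\cdot v_i)\Big)^2\ge\tau\|\omega\|_2^2,\qquad\text{where }\ \tau=\Omega\big(4^{-L/(k-1)}/\sqrt L\big).$$

**Proof:** Let $\rho=N^{-1/(k-1)}$. A spherical cap of Euclidean radius $\rho\le1$ has normalized measure at most $\rho^{k-1}/2$. We can therefore greedily choose $N$ unit vectors with $\|v_i\pm v_j\|\ge\rho$ for $i\ne j$. Equivalently, $|v_i\cdot v_j|\le1-\rho^2/2$.

For part 1, the Rademacher bound for VC classes [Boucheron *et al.*, 2005, Section 3] gives signs whose halfspace sums have absolute value $O(\sqrt{kN})$. This is at most $\eta N/2$ for large $c_1$. Negate all signs if needed to make their total nonpositive. At least $N/4$ signs are positive, and we change $\lceil\eta N/8\rceil$ of them. This lowers the total by at least $\eta N/4$ and changes each sum by at most $\eta N/2$.

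For part 2, use

$$\mathbb E\,\mathrm{sign}(\xi\cdot v_i)\,\mathrm{sign}(\xi\cdot v_j)=\frac2\pi\arcsin(v_i\cdot v_j)=\sum_{\ell\text{ odd}}a_\ell(v_i\cdot v_j)^\ell,$$

where $a_\ell=\Theta(\ell^{-3/2})$ is positive. Each matrix $[(v_i\cdot v_j)^\ell]$ is positive semidefinite. For $\ell\ge\ell_0=2\rho^{-2}\ln(2N)$, its off-diagonal entries have absolute value at most $1/(2N)$, so its eigenvalues are at least $1/2$. Summing these terms gives $\tau=\Omega(\ell_0^{-1/2})$. Finally, $N=O(k4^L)$ implies $\rho=\Omega(4^{-L/(k-1)})$ and $\ln(2N)=O(L)$. ■

The next construction passes a demand back and forth between the students and doubles it each time. Chains of this kind are a classical way to force large weights in threshold gates; see [Håstad, 1994].

**Lemma 6** *There are a pool and two linear students in $\mathbb R^{k+6}$ such that:*

1. *Every hypothesis of student $j$ other than $g_j$ has excess error at least $\eta/20$.*
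2. *Each student can be taught exactly with at most $k+L+3$ correctly labeled items.*
3. *Any lecture that teaches both exactly uses at least $\tau4^{L-1}$ distinct points.*

**Proof:** Take points $x_1,\dots,x_N$, split into $X_+$ and $X_-$ by the signs of Lemma 5. The whole pool is as follows.

| Points | Unnormalized mass of each | Lie in |
|---|---|---|
| $X_+$ | $1/N$ | $C_1\setminus C_2$ |
| $X_-$ | $1/N$ | $C_2\setminus C_1$ |
| $U_0=\{p_0\}$ | $2\eta$ | $C_1\setminus C_2$ |
| $U_i=\{u_i,u_i'\}$, $1\le i\le L$ | $(2^{i+1}-1)\eta$ | $C_1\setminus C_2$ for even $i$, $C_2\setminus C_1$ for odd $i$ |
| $p_1,\dots,p_{k+1}$ | $2\eta$ | $C_1\cap C_2$ |
| $z_1,z_2,z_3$ | $1$ | $C_1\cap C_2$ |

The total mass is at most $5$, and $U_L$ has mass below $1/4$. Each of $u_i,u_i'$ outweighs all of $U_{i-1}$ by $\eta$. Also, $X_-$ outweighs $X_+$ by at least $\eta/4$.

Fix any true labels. The table then determines $g_1$ and $g_2$. We specify vectors $\psi_j(x)$ and put $\phi_j(x)=g_j(x)\psi_j(x)$. A parameter $\theta$ flips $x$ exactly when $\theta\cdot\psi_j(x)<0$.

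Each student has three blocks of coordinates, and each $\psi_j(x)$ is supported in one block. Flip sets in different blocks can thus be chosen independently. The *cost* of a flip set is expression (2) with unnormalized masses.

*Chain block (both students, dimension 3).* Let $\nu(t)=(1,t,t^2)$. For each $i\ge1$ with $U_i\subseteq C_j$, map $u_i$ to $\nu(3i)$, map $u_i'$ to $\nu(3i+1)$, and map the points of $U_{i-1}$ to the sum of these two vectors. The parameter $(1,0,0)$ flips nothing. Flipping $U_{i-1}$ requires flipping $u_i$ or $u_i'$, so every nonempty flip set costs at least $\eta$. The coefficient vectors of the quadratics

$$(t-3i+1)(t-3i-0.9),\qquad(t-3i-0.1)(t-3i-2)$$

flip exactly $\{u_i\}\cup U_{i-1}$ and $\{u_i'\}\cup U_{i-1}$, respectively.

*Core block (student 1, dimension $k+2$).* Map $p_0,\dots,p_{k+1}$ to the standard basis. Map $x_i$ to $(1,\beta(v_i))$, where $\beta$ gives barycentric coordinates in a simplex containing the unit ball. A parameter that flips no $p_l$ is positive and flips nothing. Any other flip set costs at least $2\eta-\eta$, by Lemma 5(1).

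Given $\xi$ with all $\xi\cdot v_i\ne0$, write $\xi\cdot v=\sum_lb_l\beta_l(v)$. For large $t$, the parameter $(-t,b_1+t,\dots,b_{k+1}+t)$ flips exactly $\{p_0\}\cup\{x_i:\xi\cdot v_i<0\}$.

*Switch block (student 2, dimension 3).* Map $z_1,z_2,z_3$ to the standard basis, and

$$X_-\mapsto(1,-1,-1),\qquad X_+\mapsto(1,-1,1),\qquad U_L\mapsto(1,1,-1).$$

A flip set containing some $z_l$ costs at least $1-1/2-1/4$. Otherwise $\theta$ is positive. In that case, flipping $X_+$ or $U_L$ forces a flip of $X_-$, and $X_+$ and $U_L$ cannot both flip. The possible flip sets are

$$\emptyset,\qquad X_-,\qquad X_-\cup X_+,\qquad X_-\cup U_L,$$

attained by $(3,1,1)$, $(1,1,1)$, $(1,3,1)$ and $(1,1,3)$. Each nonempty one costs at least $\eta/4$.

*Last block (both students, dimension 1).* Map the remaining points to $1$. These are $z_1,z_2,z_3$ for student 1 and $p_1,\dots,p_{k+1}$ for student 2. Flipping them costs at least $2\eta$.

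Every block permits the empty flip set, so $g_j\in H_j$. The cost bounds prove part 1.

For part 2, give student $j$ its $L$ chain points that lie in $C_j$, and one point of its last block. Also give $p_0,\dots,p_{k+1}$ to student 1, and give $z_1,z_2,z_3$ and one point of $X_-$ to student 2. These points lie in $C_j$ and meet every nonempty flip set.

For part 3, expression (3) must be positive on all the nonempty flip sets exhibited above. Put $w_0=w(p_0)$. The two chain blocks give $w(U_i)>2w(U_{i-1})$ for $1\le i\le L$. The switch block then gives

$$w(X_-)>w(U_L)>2^Lw_0,\qquad w(X_-)>w(X_+).\tag{7}$$

Let $\omega_i=\sigma_iw(x_i)$. For $\xi$ with all $\xi\cdot v_i\ne0$, let $S_+$ and $S_-$ be the sums of $\omega_i$ on the two sides of $\xi^\perp$. The core block gives $S_+,S_->-w_0$, and (7) gives $S_++S_-<0$. Hence both sums lie in $(-w_0,w_0)$. In particular, $w_0>0$ and $|S_+-S_-|<2w_0$.

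If $\omega$ has $s$ nonzero entries, then Lemma 5(2) and (7) imply

$$4w_0^2\ \ge\ \tau\|\omega\|_2^2\ \ge\ \frac{\tau\|\omega\|_1^2}{s}\ \ge\ \frac{\tau4^Lw_0^2}{s}.\qquad■$$

**Theorem 3** *For all $d\ge8$ and $\epsilon\le1/5120$, there are a pool and two linear students in $\mathbb R^d$ such that each can be taught exactly with at most $2d+\log_2(1/\epsilon)$ correctly labeled items, while every lecture that teaches both uses*

$$\Omega\!\left(\frac{d\;\epsilon^{-2+2/(d-7)}}{\log^{3/2}(1/\epsilon)}\right)$$

*distinct points. This holds even if the teacher may falsify labels and give items real weights.*

**Proof:** Let $L$ be the largest even integer with $2^L\le1/(1280\epsilon)$. Then $\eta/80\ge\epsilon$ and $4^L=\Theta(\epsilon^{-2})$. Put $k=\min\{d-6,L\}$ and $t=\lfloor d/(k+6)\rfloor=\Omega(d/L)$. Take $t$ equally likely copies of the pool of Lemma 6, each with its own coordinates. Empirical risk is then minimized separately in each copy.

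Each student can be taught exactly with $t(k+L+3)$ items. This is at most $2d$ if $k=L$, and at most $d+L$ otherwise.

Suppose a lecture uses fewer than $t\tau4^{L-1}/2$ distinct points. Then in more than half of the copies, some student has a minimizer other than $g_j$. For one of the two students this happens in more than $t/4$ copies. That student has a minimizer with excess error above $\eta/80\ge\epsilon$.

It remains to estimate $\tau$. The factor $4^{-L/(k-1)}$ is at least $1/16$ if $k=L$, and at least $\epsilon^{2/(d-7)}$ otherwise. Nothing in this section uses integrality of $w$, so real weights are covered. ■

For $d\ge\log(1/\epsilon)$, the lower bound is within $O(\log^{3/2}(1/\epsilon))$ of the $O(d/\epsilon^2)$ random examples that teach both students. Two separate lectures cost only $O(d)$. For fixed $d$, a loss of order $1/d$ in the exponent is unavoidable, because $\epsilon$-approximations of size $O_d(\epsilon^{-2+2/(d+1)})$ exist [Matoušek, 1995].

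## 5 Partitioning the Class

The two case studies give opposite advice about sections.

### 5.1 Partitioning in Case Study 1

**Theorem 4** *Fix a fine pool and any $m\le2^{d/10}$ correct sets of equal mass at least $1/2$. Let*

$$\Phi=\min_\pi\sum_{\mathbb S\in\pi}\big(\Delta(\mathbb S)+\epsilon\big).$$

*Every class with these correct sets and $\sum_j|H_j|\le2^d$ has partition teaching dimension $O(d\Phi/\epsilon^2)$. For some such class, every nonempty section has $TD_\epsilon(\mathbb S)=\Theta(d(\Delta(\mathbb S)+\epsilon)/\epsilon^2)$, and the partition teaching dimension is $\Theta(d\Phi/\epsilon^2)$.*

**Proof:** Equal abilities give $\kappa(\mathbb S)=\Delta(\mathbb S)/2$ for every section. Apply Theorem 1 and Proposition 1 to each section, sum, and minimize over partitions. ■

For any pattern of strengths, the minimax partition is thus, up to a constant factor, a clustering that minimizes the sum of diameters plus $\epsilon$ per cluster. The algorithm of Charikar and Panigrahy [2004], run for each number of clusters, approximates $\Phi$ within a constant factor in polynomial time.

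For example, suppose the students form $t$ clusters of spread at most $\epsilon$, at constant distance from one another. In the worst case, teaching by cluster costs $\Theta(td/\epsilon)$. Individual teaching costs $\Theta(md/\epsilon)$, and one common lecture costs $\Theta(d/\epsilon^2)$ once $t\ge2$.

### 5.2 Partitioning in Case Study 2

**Theorem 5** *Let $m\le1/(16\epsilon)$ and $d\ge c_0\log(1/\epsilon)$, with $c_0$ a large enough absolute constant. There is a class of $m$ students with nested correct sets and $\sum_j|H_j|\le2^d$ such that $TD_\epsilon(\mathbb A)=\Theta(d\sqrt m/\epsilon)$, while every partition $\pi$ costs*

$$\Omega\Big(\frac d\epsilon\sum_{\mathbb S\in\pi}\sqrt{|\mathbb S|}\Big).$$

**Proof:** Take nested sets with $P(C_i)=1/2+8\epsilon i$ for $0\le i<m$, in a fine pool. The conflict is zero and the spread is $8\epsilon(m-1)$, so Theorem 1 gives the upper bound.

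List the tests $(j,C_j,\emptyset,0)$. Also list the tests of every ladder formed from these students with $b\in\{2\epsilon,4\epsilon,\dots,2m\epsilon\}$. A test is determined by its type, $b$, and at most three students. So there are $O(m^4)$ tests, and Lemma 2 applies.

A section of size $s<9$ costs $\Omega(d/\epsilon)$ by Lemma 3(1). For $s\ge9$, put $K=\lfloor\sqrt s\rfloor-1\ge2$. The students of ranks $0,K,2K,\dots,K^2$ within the section form a ladder with $b=2\epsilon K$. Lemma 4 gives

$$|D|\ge\frac14\min\left\{\frac{dK}{160\epsilon},\ \frac{d(K-1)^2}{640\epsilon K}\right\}=\Omega\!\left(\frac{d\sqrt s}{\epsilon}\right).\qquad■$$

Since $\sum_{\mathbb S}\sqrt{|\mathbb S|}\ge\sqrt m$, no partition of this class saves more than a constant factor. Dividing it into $t$ equal ability tracks multiplies the total effort by $\Omega(\sqrt t)$.

## 6 Discussions

Zhu *et al.* [2017] contrast class teaching with PAC learning, and formula (1) shows where the two meet. A teacher can filter out the errors that students have in common, which is why their error rates do not appear in (1). Items that help one student and hurt another cannot be filtered out in this way. At constant conflict, the worst-case teaching rate equals the agnostic learning rate.

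The results also bear on data selection. Keeping easy examples is a known strategy when data are scarce [Sorscher *et al.*, 2022]. Theorems 1 and 2 show that a mild version of it is minimax optimal when the selected data must serve several models. Theorem 3 shows that two models can each have a very small selected subset without having a small common one.

Our lower bounds have limits. They are worst-case statements about minimizers of the zero-one loss, with ties resolved against the teacher. Formula (1) assumes $d\ge c_0\log(1/\epsilon)$, and the exact exponents for smaller $d$ remain open. Theorem 3 restricts inputs to the pool, so it does not cover a teacher who can synthesize arbitrary feature vectors. We also do not know whether its logarithmic factor can be removed.

In summary, the cost of a shared lecture depends on the kind of diversity in the class. Differences in ability leave the teacher a polynomial advantage over random sampling, whereas a single pair of students with complementary strengths can remove it.
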